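\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\obj}{\tilde{\Phi}}

\begin{document}

\title{\LARGE \bf Real-time Preference Optimization:\\ A Short Proof of a Corrected Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller can steer a plant toward a user's preferred operating point by repeatedly asking whether the present moment is better than the last. Wang, Xu and Jones proposed such a controller and stated a mean-square convergence theorem for it. We give a short proof of that theorem, with two necessary corrections, by linearizing the user's response once. The setting is an exponentially stable plant and a smooth, strongly convex steady-state utility. We weaken the global Lipschitz condition on this utility to a moment bound on its gradient along the trajectory. The corrections divide the rate by the input dimension and add a term $\eta/\delta^2$ to the residual error, where $\eta$ is the step size and $\delta$ the exploration radius. A linear example shows that neither can be omitted if the constants are to be uniform. With the usual dimension factor in the gain and $\eta=\mathcal{O}(\delta^3)$, the bound takes exactly its original form.
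\end{abstract}

\section{Introduction}
The right setpoint for a heating system or an assistive robot depends on the person it serves. That person can rarely score a setpoint, but can usually say whether a change helped. A controller that learns from such answers receives one noisy bit per step, and receives it before the plant has settled.

Online Feedback Optimization (OFO) runs an optimization algorithm in closed loop with a plant \cite{hauswirth}. Its model-free version \cite{he} uses the residual estimator of \cite{zhang}, which subtracts the previous objective value from the current one. Numerical values of the objective are therefore still required.

For problems without a plant, comparisons are known to suffice. Yue and Joachims \cite{yue} analyze a random-direction method as gradient descent on a smoothed preference probability, building on \cite{flaxman}. Later work treats strongly convex costs \cite{kumagai}, general link functions \cite{saha}, nonconvex costs \cite{siyi} and adversarial losses \cite{lu}.

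Wang, Xu and Jones \cite{wxj} combined these two lines of work. Their main result, \cite[Theorem 1]{wxj}, states that for all $k>k'$ the mean-square distance $D_k$ to the optimal input satisfies
\begin{equation}
\label{eq:printed}
D_k\le\Big(\frac{1+\rho}{2}\Big)^{k-k'}D_{k'}+\mathcal{O}(\mu,\mu^{k'},\delta),
\end{equation}
with $\rho=1-2\sigma'(0)m\eta$. Here $\sigma$ is the link function, $m$ is the strong convexity modulus, and $\mu$ is small for a fast plant. Their argument, the only one we know of, passes through a Lyapunov recursion in expectation, the regularity of an auxiliary probability function, a smoothing estimate imported from \cite{tang}, a gradient error bound, and a two-case lemma on a nonlinear recursion.

In this work, we replace that chain by one first-order expansion. Up to a small error, the probability of a positive answer is affine in the current exploration direction. The constant part averages out and the linear part points downhill. What remains is a linear recursion for $D_k$, which is summed as a geometric series. The probability function, the smoothing and the sequence lemma all disappear, and no result from the literature is needed.

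Our statement differs from \eqref{eq:printed} in two places. With $n$ inputs, $\eta$ must be replaced by $\eta/n$ in $\rho$, and the remainder must include $\eta/\delta^2$. Read literally, \eqref{eq:printed} holds vacuously, because \cite{wxj} assumes a utility that is both Lipschitz and strongly convex on $\R^n$. We make no use of this contradiction. We work under a weaker assumption that can be met, and show in Section \ref{sec:example} that \eqref{eq:printed}, with a uniform constant, is then false unless both changes are made.

The ingredients are not new. Taylor expansion of a random-direction estimator is classical \cite{spall}, and the cancellation of the previous evaluation is the principle of residual feedback \cite{zhang}. The behavior of the link near the origin is exploited in \cite{saha,lu}. Closest to our argument, Lu et al.\ \cite{lu} describe the direct linearization of the link, and a sharper alternative, for two simultaneous queries without a plant. Our plant estimate is a pathwise form of those in \cite{he,wxj}, and absorbing a bias by Young's inequality is standard for stochastic gradient methods. Our contribution is to show that these steps suffice for the closed loop, and to identify the corrections.

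\section{Problem Formulation and Preliminaries}
\subsection{Notation}
Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. Its first-order Taylor error at distance $r$ is then at most $Lr^2/2$. We use the convention $0^0=1$.

\subsection{Problem Formulation}
The plant is $x_{k+1}=f(x_k,w_k)$, with state $x_k\in\R^{n_x}$ and applied input $w_k\in\R^n$. Each constant input $u$ has a unique equilibrium $h(u)$. As in \cite{wxj}, exponential stability is expressed through a Lyapunov function.

\begin{assumption}
\label{as:plant}
The map $h$ is $L_h$-Lipschitz. There are a function $V$ and constants $\alpha_1,\alpha_2,\alpha_3>0$ such that, for all $x,u$,
\begin{align*}
&\alpha_1\|x-h(u)\|^2\le V(x,u)\le\alpha_2\|x-h(u)\|^2,\\
&V(f(x,u),u)-V(x,u)\le-\alpha_3\|x-h(u)\|^2.
\end{align*}
\end{assumption}
The decay parameter of \cite{wxj} is $\mu=2(\alpha_2-\alpha_3)/\alpha_1$. We also write $\lambda=\sqrt{\mu/2}$.

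The user has a latent utility $\Phi(x,u)$, for which lower is better. The controller generates $u_0,\dots,u_T$, where $T$ may be infinite, with the aim of minimizing $\obj(u)=\Phi(h(u),u)$.

\begin{assumption}
\label{as:state}
For every $u$, the function $\Phi(\cdot,u)$ is $L_x$-Lipschitz.
\end{assumption}

\begin{assumption}
\label{as:convex}
The function $\obj$ is $L_1$-smooth and $m$-strongly convex, and $\E\|\nabla\obj(u_k)\|^4\le L_0^4$ for all $k\le T$.
\end{assumption}

Let $u^*$ be the minimizer of $\obj$, and put
\[
d_k=u_k-u^*,\quad g_k=\nabla\obj(u_k),\quad D_k=\E\|d_k\|^2 .
\]
Strong convexity and the moment bound give
\begin{equation}
\label{eq:convex}
g_k^\top d_k\ge m\|d_k\|^2,\qquad D_k\le L_0^2/m^2 .
\end{equation}

In \cite{wxj}, $\obj$ is assumed $L_0$-Lipschitz, which implies our moment bound. However, a strongly convex function on $\R^n$ has an unbounded gradient, a point stressed in \cite{nguyen}. The moment bound avoids this conflict. It is verified for the example of Section \ref{sec:example}, and it is automatic when the input is projected onto a compact set (Remark \ref{rem:projection}).

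\subsection{User model}
\begin{assumption}
\label{as:user}
When a new pair $(x,u)$ is compared with an old pair $(x',u')$, the answer is $+1$ with probability $\sigma(\Phi(x',u')-\Phi(x,u))$, conditionally on everything before the answer, and $-1$ otherwise. The link $\sigma:\R\to[0,1]$ and its derivative are $L_\sigma$-Lipschitz, and $c:=\sigma'(0)>0$.
\end{assumption}
The Bradley--Terry link $\sigma(t)=1/(1+e^{-t})$ used in \cite{wxj} qualifies, with $c=L_\sigma=1/4$. We need neither symmetry nor partial convexity of $\sigma$.

\section{Online gradient estimation from comparisons}
Algorithm \ref{alg} is the controller of \cite{wxj}, indexed so that the first comparison takes place at time $0$. Each update has length
\[
\gamma=\frac{\eta}{2\delta}.
\]
The first comparison refers to a previously applied input $w_{-1}$ with $\|w_{-1}-u_0\|\le\delta+\gamma$. The initial data may be random, with finite second moments.

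\begin{algorithm}[t]
\caption{The comparison controller of \cite{wxj}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta,\delta>0$, horizon $T$, initial data $x_0,u_0,w_{-1}$
\FOR{$k=0,\dots,T-1$}
\STATE draw $v_k$ uniformly from the unit sphere of $\R^n$, independently of the past;
\STATE apply $w_k=u_k+\delta v_k$, so that $x_{k+1}=f(x_k,w_k)$;
\STATE let $s_k\in\{\pm1\}$ be the user's comparison of the new pair $(x_{k+1},w_k)$ with the old pair $(x_k,w_{k-1})$;
\STATE set $u_{k+1}=u_k+\gamma s_kv_k$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\F_k$ be the history just before $v_k$ is drawn. It determines $x_k$, $u_k$ and $w_{k-1}$. By symmetry of the sphere,
\begin{equation}
\label{eq:moments}
\E[v_k|\F_k]=0,\qquad \E[v_kv_k^\top|\F_k]=I/n .
\end{equation}
With $\Delta_k=\Phi(x_k,w_{k-1})-\Phi(x_{k+1},w_k)$, Assumption \ref{as:user} gives
\begin{equation}
\label{eq:answer}
\E[s_k|\F_k,v_k]=2\sigma(\Delta_k)-1 .
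\end{equation}
Whatever the user answers, both compared inputs lie near $u_k$:
\begin{equation}
\label{eq:near}
\|w_k-u_k\|=\delta,\qquad\|w_{k-1}-u_k\|\le\delta+\gamma .
\end{equation}

\section{Performance Analysis}
We begin with stability, measured by the lag $z_k=\|x_k-h(w_{k-1})\|$ of the plant behind its equilibrium.

\begin{lemma}
\label{lem:lag}
Under Assumption \ref{as:plant}, if $\lambda<1$, then for all $k\le T$,
\[
z_k\le\lambda^kz_0+\frac{\lambda}{1-\lambda}L_h(2\delta+\gamma).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:lag}.
\end{proof}

\begin{remark}
This bound holds on every sample path and for all $\mu<2$. Its counterpart \cite[Lemma 1]{wxj} is stated in expectation and needs $\mu<1$.
\end{remark}

Next, we linearize the user's response in $v_k$.

\begin{lemma}
\label{lem:linear}
Under Assumptions \ref{as:plant}--\ref{as:user}, if $\mu\le1$ and $\gamma\le\delta$, then for all $k<T$,
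\begin{equation}
\label{eq:linear}
\sigma(\Delta_k)=\beta_k-c\delta\,g_k^\top v_k+\xi_k ,
\end{equation}
where $\beta_k=\sigma(0)+c\,g_k^\top(w_{k-1}-u_k)$ is $\F_k$-measurable and
\[
\E\xi_k^2\le K\big((\mu/2)^k+\mu\delta^2+\delta^4\big),
\]
with $K=L_\sigma^2\max\{16L_x^2\E z_0^2,\ (32L_xL_h)^2,\ 25L_1^2+81L_0^4\}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:linear}.
\end{proof}

The previous input contributes a term of order $\delta$ to \eqref{eq:linear}, as large as the signal itself. We never have to estimate that term: it belongs to $\beta_k$, and $\E[\beta_kv_k|\F_k]=0$. This leads to the convergence theorem.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:plant}--\ref{as:user}, let $\eta,\delta>0$ with $\sigma'(0)m\eta\le n$, and put $\rho_n=1-2\sigma'(0)m\eta/n$. For all $0\le k'<k\le T$,
\begin{equation}
\label{eq:main}
\begin{split}
\E\|u_k-u^*\|^2\le{}&\Big(\frac{1+\rho_n}{2}\Big)^{k-k'}\E\|u_{k'}-u^*\|^2\\
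&+C\Big(\mu+\mu^{k'}+\delta^2+\frac{\eta}{\delta^2}\Big).
\end{split}
\end{equation}
The constant $C$ depends only on $n$, $m$, $\sigma'(0)$, $L_0$ and $K$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The condition on $\eta$ only makes the contraction factor nonnegative. For $\delta\le1$ and $\eta=\mathcal{O}(\delta^3)$, the remainder is $\mathcal{O}(\mu,\mu^{k'},\delta)$. In that regime \eqref{eq:main} is exactly \eqref{eq:printed} when $n=1$. It is also exactly \eqref{eq:printed} for every $n$ if the gain is $n\eta/(2\delta)$, the usual normalization for spherical directions \cite{flaxman}. To see this, apply the theorem with $n\eta$ in place of $\eta$.

The two corrections can be traced to two steps in \cite{wxj}. The proof of Lemma 4 there identifies a spherical average with a smoothed gradient without the factor $1/n$. The proof of Theorem 1 there takes the squared length of an update to be $\eta^2$, whereas it is $\eta^2/(4\delta^2)$.

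\begin{remark}
\label{rem:projection}
Suppose each update is projected onto a compact convex set $U$ containing $u_0$ and $u^*$. Projection is nonexpansive, so \eqref{eq:near} still holds. The only change in the proofs is that the first equality in \eqref{eq:step} becomes an upper bound. The moment bound then holds for all time with $L_0=\max_U\|\nabla\obj\|$.
\end{remark}

\section{An analytical example}
\label{sec:example}
If the hidden constant in \eqref{eq:printed} may depend on $\delta$, then \eqref{eq:printed} says no more than the bound $D_k\le L_0^2/m^2$ in \eqref{eq:convex}. We now show that, with a constant independent of $\mu$, $\eta$ and $\delta$, both corrections are needed.

Take the Bradley--Terry link, a unit vector $b\in\R^n$, a pole $\lambda\in[0,1/2]$, and
\begin{align*}
f(x,u)&=\lambda x+(1-\lambda)u,\\
\Phi(x,u)&=\tfrac12\|u\|^2+b^\top(x-u),
\end{align*}
with $x_0=u_0=w_{-1}=b$. Then $h(u)=u$, $\obj(u)=\frac12\|u\|^2$, $u^*=0$, $z_0=0$ and $m=L_1=L_h=L_x=1$. The choice $V=\|x-u\|^2$ gives $\mu=2\lambda^2$. Let $\eta\le\delta^2\le1$ and $T=\lfloor4n/\eta\rfloor$.

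\begin{proposition}
\label{prop:example}
This system satisfies Assumptions \ref{as:plant}--\ref{as:user} with $L_0=1+\sqrt{1+3n}$. Moreover:

(a) if $\eta=\delta^3$, then $\liminf_{\delta\to0}D_T\ge e^{-2}+0.4\lambda$;

(b) if $\eta=\delta^2$ and $\lambda=0$, then $D_T\ge1/2$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:example}. Theorem \ref{thm:main} does not depend on this result.
\end{proof}

Set $k'=1$ and $k=T$ in \eqref{eq:printed}, and let $\delta\to0$. Since $D_1\to1$, the right-hand side becomes $e^{-n}+\mathcal{O}(\lambda^2)$. For every $n\ge2$, this contradicts (a) when $\lambda>0$ is small, even though $\eta/\delta^2\to0$. For $n\ge3$, it already does so for the memoryless plant $\lambda=0$. Hence the original rate fails for all $n\ge2$.

With $\rho_n$ in place of $\rho$ and $\lambda=0$, the right-hand side tends to $e^{-1}<1/2$, which contradicts (b). Hence, in every dimension, the term $\eta/\delta^2$ can be neither dropped nor replaced by $\eta$.

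\section{Conclusion}
We proved a corrected form of the convergence theorem of \cite{wxj} from a pathwise bound on the plant lag, one linearization, and a linear recursion. An explicit example shows that both corrections are necessary. For the unprojected controller, the gradient moment bound is a hypothesis, as the stronger Lipschitz bound is in \cite{wxj}. Deriving it over an infinite horizon is a natural next step. So is the noise-free user, whose link cannot be linearized.

\appendix
\subsection{Proof of Lemma \ref{lem:lag}}
\label{app:lag}
\begin{proof}
By Assumption \ref{as:plant},
\[
\alpha_1z_{k+1}^2\le V(x_{k+1},w_k)\le(\alpha_2-\alpha_3)\|x_k-h(w_k)\|^2 .
\]
Taking square roots and using \eqref{eq:near},
\[
z_{k+1}\le\lambda\|x_k-h(w_k)\|\le\lambda z_k+\lambda L_h(2\delta+\gamma).
\]
Iterating gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear}}
\label{app:linear}
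\begin{proof}
Put $t_k=g_k^\top(w_{k-1}-w_k)$. Then \eqref{eq:linear} holds with $\xi_k=\sigma(\Delta_k)-\sigma(0)-ct_k$, and $|t_k|\le3\delta\|g_k\|$ by \eqref{eq:near}.

In $\Delta_k$, replace $x_k$ and $x_{k+1}$ by $h(w_{k-1})$ and $h(w_k)$, and then expand $\obj$ at $u_k$. Assumptions \ref{as:state}--\ref{as:convex} and \eqref{eq:near} give
\[
|\Delta_k-t_k|\le L_x(z_k+z_{k+1})+\tfrac52L_1\delta^2 .
\]
Since $\mu\le1$, we have $3\lambda/(1-\lambda)\le8\sqrt\mu$. By Lemma \ref{lem:lag}, both $z_k$ and $z_{k+1}$ are therefore at most $\lambda^kz_0+8L_h\sqrt\mu\,\delta$. As $\sigma$ and $\sigma'$ are $L_\sigma$-Lipschitz,
\begin{align*}
|\xi_k|/L_\sigma&\le|\Delta_k-t_k|+\tfrac12t_k^2\\
&\le2L_x\lambda^kz_0+16L_xL_h\sqrt\mu\,\delta\\
&\quad+\tfrac52L_1\delta^2+\tfrac92\|g_k\|^2\delta^2 .
\end{align*}
The square of a sum of four terms is at most four times the sum of their squares. Taking expectations and using $\E\|g_k\|^4\le L_0^4$ gives the bound.
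\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
\begin{proof}
If $\mu>1$ or $\gamma>\delta$, then $\mu+\eta/\delta^2>1$, and \eqref{eq:main} follows from \eqref{eq:convex} for any $C\ge L_0^2/m^2$.

Otherwise Lemma \ref{lem:linear} applies. Expand $\|d_k+\gamma s_kv_k\|^2$ and use \eqref{eq:answer}, then \eqref{eq:linear} and \eqref{eq:moments}:
\begin{equation}
\label{eq:step}
\begin{split}
D_{k+1}&=D_k+\gamma^2+2\gamma\,\E[(2\sigma(\Delta_k)-1)v_k^\top d_k]\\
&=D_k+\gamma^2-\frac{2c\eta}{n}\E[g_k^\top d_k]+\frac{2\eta}{\delta}\E[\xi_kv_k^\top d_k].
\end{split}
\end{equation}
We have $\E[g_k^\top d_k]\ge mD_k$ and $\E(v_k^\top d_k)^2=D_k/n$. By Young's inequality,
\[
\frac2\delta\,\xi_kv_k^\top d_k\le cm(v_k^\top d_k)^2+\frac{\xi_k^2}{cm\delta^2}.
\]
With $q=cm\eta/n\in(0,1]$, it follows that
\[
D_{k+1}\le(1-q)D_k+\gamma^2+\frac{\eta K}{cm}\Big(\mu+\delta^2+\frac{(\mu/2)^k}{\delta^2}\Big).
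\]
Iterate from $k'$. For the constant terms use $\sum_{j\ge0}(1-q)^j=1/q$, and for the last term use $\sum_{j\ge k'}(\mu/2)^j\le2\mu^{k'}$. This yields
\begin{align*}
D_k\le{}&(1-q)^{k-k'}D_{k'}+\frac{nK}{c^2m^2}(\mu+\delta^2)\\
&+\frac{\eta}{cm\delta^2}\Big(\frac n4+2K\mu^{k'}\Big).
\end{align*}
Since $1-q=(1+\rho_n)/2$ and $\eta/\delta^2\le2$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}
\label{app:example}
\begin{proof}
Here $q=\eta/(4n)\le1/4$ and $T\gamma^2\le\gamma^2/q=n\eta/\delta^2\le n$. Put $y_k=u_k-\lambda b$. Since
\[
\Phi(x_{k+1},w_k)=\tfrac12\|w_k\|^2+\lambda b^\top(x_k-w_k)
\]
and $\|v_k\|=1$, we have $\Delta_k=a_k-\delta y_k^\top v_k$ for an $\F_k$-measurable $a_k$. The conditional mean of $y_{k+1}-y_k$ is thus
\[
2\gamma\,\E\big[\big(\sigma(a_k-\delta y_k^\top v_k)-\sigma(a_k)\big)v_k\,\big|\,\F_k\big].
\]
Reversing the component of $v_k$ orthogonal to $y_k$ shows that this vector is a multiple of $y_k$. As $\sigma$ is increasing and $\frac14$-Lipschitz, the inner product of this vector with $y_k$ lies in $[-q\|y_k\|^2,0]$. So, for some $\F_k$-measurable $q_k\in[0,q]$,
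\begin{equation}
\label{eq:drift}
\E[y_{k+1}|\F_k]=(1-q_k)y_k,\qquad\|y_{k+1}-y_k\|=\gamma .
\end{equation}

Among the assumptions, only the moment bound remains to be checked. By \eqref{eq:drift},
\begin{align*}
\E[\|y_{k+1}\|^4|\F_k]&\le(\|y_k\|^2+\gamma^2)^2+4\gamma^2\|y_k\|^2\\
&\le(\|y_k\|^2+3\gamma^2)^2 .
\end{align*}
Minkowski's inequality gives $(\E\|y_k\|^4)^{1/2}\le1+3k\gamma^2\le1+3n$ for $k\le T$. Since $g_k=y_k+\lambda b$, the stated $L_0$ is valid.

(a) Let $P_k=\prod_{j<k}(1-q_j)$, which lies in $[(1-q)^T,1]$ for $k\le T$. By \eqref{eq:drift}, $y_k/P_k$ is a martingale. Its increments $(y_{k+1}-\E[y_{k+1}|\F_k])/P_{k+1}$ have second moment at most $\gamma^2(1-q)^{-2T}$. Hence
\[
\E\|y_T-P_Ty_0\|^2\le\E\|y_T/P_T-y_0\|^2\le n\delta(1-q)^{-2T}.
\]
This tends to $0$ with $\delta$, because $(1-q)^T\to e^{-1}$. Now
\[
u_T=\big(\lambda+(1-\lambda)P_T\big)b+(y_T-P_Ty_0),
\]
so $\liminf D_T\ge(e^{-1}+\lambda(1-e^{-1}))^2\ge e^{-2}+0.4\lambda$.

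(b) In this case $y_k=d_k$ and $\gamma^2=nq$, so \eqref{eq:drift} gives $D_{k+1}\ge(1-2q)D_k+q$. Since $D_0=1$, induction gives $D_k\ge1/2$ for all $k\le T$.
\end{proof}

\end{document}
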